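# Majorize-minimize line search when the level set reaches the boundary: gradient and Newton type methods on polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy and power barriers have an unbounded gradient at the boundary of the feasible domain, yet they remain finite there. A level set of the criterion may therefore reach the boundary, and the Lipschitz assumption under which Chouzenoux, Moussaoui and Idier analyzed their majorize-minimize line search then fails. We remove this assumption without modifying the line search. The domain is any open polyhedron, possibly degenerate, and logarithmic, entropy and power barriers may be mixed. We assume a bounded level set and a smooth term that is $C^1$ up to the boundary and has suitable quadratic majorants. For a class of directions containing preconditioned gradient, Newton and suitably preconditioned truncated Newton directions, the iterates stay away from the boundary and the gradient norms are square summable. For convex problems with a single type of finite barrier and a constraint matrix of full column rank, we determine the exact order of the time needed by Newton type methods to recover from a starting point close to the boundary. Two counterexamples show that jamming can occur with general descent directions, and with Newton's method under one curved constraint.

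## 1 Introduction

We are concerned with the minimization of

$$F(x)=P(x)+\mu B(x),\qquad B(x)=\sum_{i=1}^m\psi_i(C_i(x)),\qquad \mu>0, \tag{1}$$

over the open polyhedron $\mathcal C=\{x\in\mathbb R^n\mid C_i(x)>0,\ i=1,\dots,m\}$. The slacks are $C_i(x)=a_i^Tx+\rho_i$ with $a_i\ne0$. Each $\psi_i$ is one of the following functions, where $\kappa_i>0$ and the exponent $r_i$ identifies the type:

$$-\kappa_i\log u\quad(r_i=0),\qquad -\kappa_iu^{r_i}\quad(0<r_i<1),\qquad \kappa_iu\log u\quad(r_i=1). \tag{2}$$

A descent method builds the sequence

$$x_{k+1}=x_k+\alpha_kd_k,\qquad g_k^Td_k<0,\qquad g_k=\nabla F(x_k). \tag{3}$$

The singularity of $B$ calls for a dedicated choice of $\alpha_k$. Murray and Wright [4] interpolate the criterion along the line by a quadratic plus a logarithm. Chouzenoux, Moussaoui and Idier [1] (see also [2]) use a majorant of that form, and thereby extend the majorize-minimize (MM) stepsizes of [5, 6]. They establish the Zoutendijk condition for any number $J$ of MM subiterations and deduce the convergence of classical descent algorithms.

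The analysis in [1] requires $\nabla F$ to be Lipschitz continuous on a neighborhood of the initial level set, which must then stay away from $\partial\mathcal C$. For entropy and power barriers, this fails as soon as $F(x_0)$ exceeds the value of $F$ at some boundary point. The difficulty arises in the truncated Newton method used for maximum entropy reconstruction [1, 3], and weakening the assumption is stated as an open issue in [1, §7.2].

Other works approach such singularities differently. Sato [7] treats projected gradient steps for criteria that tend to $+\infty$ at the boundary, so that the level sets are again interior. Hessian barrier algorithms [8] use the barrier as a metric, with their own stepsize rule, and exponentiated gradient methods [9] replace (3) by a multiplicative update. For entropic least squares on the orthant, Barnfield et al. [10] obtain a global linear rate from a dual Newton method. These results do not apply to the primal iteration (3) with the MM stepsize when the level set meets the boundary.

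In this paper we settle the question for a class of directions that we call *barrier related*.

- Theorem 1 gives convergence for every polyhedron, every mixture of the barriers (2) and every $J$, provided that the level set is bounded and that $P$ is $C^1$ up to the boundary, with the quadratic majorants of [1]. The class contains the gradient, Newton and truncated Newton directions of [1, Properties 8, 9 and Corollary 3], whose matrices have bounded spectra. It also contains Newton and preconditioned truncated Newton directions built on the unbounded Hessian of $B$.
- Theorem 2 concerns Newton type directions when $P$ is convex, the $a_i$ span $\mathbb R^n$ and all barriers have the same exponent $r>0$. If the smallest initial slack is $e^{-Z}$ with $Z$ large, the number of iterations needed to reach a fixed small accuracy is of exact order $Z/\log Z$ for the entropy and $Z$ for power barriers. The subsequent linear rate does not depend on $Z$.

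Some restriction on the directions is necessary, since the Zoutendijk condition of [1, Property 7] becomes false for general descent directions. The nonlinear conjugate gradient and feasible direction schemes of [1] are not studied here.

The assumptions are given in §2 and the line search is analyzed in §3. The behavior of the iterates near a face of the polyhedron is the subject of §4. The convergence results follow in §5, and §6 presents an application and the two counterexamples.

## 2 Preliminaries

Fix $\bar F\ge F(x_0)$ and let $\mathcal L=\{x\in\mathcal C\mid F(x)\le\bar F\}$. The matrix with rows $a_i^T$ is denoted by $A$, and $A_I$ keeps the rows indexed by $I$. The letters $c$ and $K$ stand for positive constants whose values may change from line to line.

**Assumption 1** The set $\mathcal L$ is bounded. The function $P$ is differentiable on $\mathcal C$, and continuously differentiable on an open set containing the closure of $\mathcal L$.

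**Assumption 2** There are an open set $\mathcal V$ with $\mathcal L\subset\mathcal V\subset\mathcal C$ and symmetric matrices $M(x)$, with spectra in a fixed interval $[\nu_1,\nu_2]\subset[0,\infty)$, such that

$$P(y)\le P(x)+\nabla P(x)^T(y-x)+\tfrac12(y-x)^TM(x)(y-x),\qquad x\in\mathcal L,\ y\in\mathcal V.$$

Moreover, $\nu_1>0$ or $\operatorname{Ker}A=\{0\}$.

Assumption 2 is the majorization hypothesis of [1, Assumptions 4 and 5]. Assumption 1 follows from [1, Assumption 1] when $\bar F=F(x_0)$, but it allows $\mathcal L$ to reach $\partial\mathcal C$. Both are in force throughout §3–§5.

On $\mathcal L$, the criterion is bounded below, all slacks are bounded above, and the slacks with $r_i=0$ are bounded away from zero. In the three cases of (2),

$$\ddot\psi_i(u)=\beta_iu^{r_i-2},\qquad\beta_i>0. \tag{4}$$

Hence there is $\nu_0>0$ such that $M(x)+\mu\nabla^2B(x)\succeq\nu_0I$ on $\mathcal L$.

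We also set $\ell_r(u)=1/(1-r)$ for $0<r<1$ and $\ell_1(u)=\log(1/u)$. If $r_i>0$, then $\psi_i$ is negative and decreasing on $(0,1/e]$, it extends continuously by $\psi_i(0)=0$, and as $u\to0$

$$-\dot\psi_i(u)\sim u\,\ddot\psi_i(u)\,\ell_{r_i}(u),\qquad -\psi_i(u)\asymp u^2\ddot\psi_i(u)\,\ell_{r_i}(u). \tag{5}$$

**Lemma 1** There is $K_0\ge1$ such that, for every $i$ and all values $u,v$ of $C_i$ on $\mathcal L$,

$$\psi_i(u)\le\psi_i(v)+\dot\psi_i(v)(u-v)+K_0\ddot\psi_i(v)(u-v)^2.$$

*Proof* If $r_i=0$, then $u$ and $v$ range over a compact subset of $(0,\infty)$ and the claim is clear. If $r_i>0$, we use $v+\theta(u-v)\ge(1-\theta)v$ in the Taylor remainder:

$$\int_0^1(1-\theta)\,\ddot\psi_i\big(v+\theta(u-v)\big)\,d\theta\le\ddot\psi_i(v)\int_0^1(1-\theta)^{r_i-1}d\theta=\frac{\ddot\psi_i(v)}{r_i}.\qquad\square$$

**Definition 1** Let $\sigma_k=-g_k^Td_k>0$. The directions $\{d_k\}$ are *barrier related* if there are constants $\nu,\Lambda,\Theta>0$ and numbers $\vartheta_k\in[0,\Theta]$ such that, for all $k$,

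$$\sigma_k\ge\nu\|d_k\|^2,\qquad \|g_k+\vartheta_k\nabla^2B(x_k)d_k\|^2\le\Lambda\sigma_k. \tag{6}$$

They are *of Newton type* if, in addition, $\vartheta_k\ge\vartheta_0>0$ for all $k$.

Gradient methods correspond to $\vartheta_k=0$ and Newton's method to $\vartheta_k=\mu$ (see §5.2). The algorithm stops if $g_k=0$, a case that needs no further discussion.

## 3 The majorize-minimize line search

### 3.1 Majorant function and stepsize

Let $x\in\mathcal L$ and let $d$ satisfy $\sigma=-\nabla F(x)^Td>0$. The functions $f(\alpha)=F(x+\alpha d)$ and $b(\alpha)=B(x+\alpha d)$ are defined on a maximal interval $(\alpha_-,\alpha_+)$. Let $b_1$ and $b_2$ collect the terms of $b$ with $a_i^Td>0$ and $a_i^Td<0$, respectively.

The stepsize of [1] is $\alpha^J$, where $J\ge1$ is fixed and

$$\alpha^0=0,\qquad\alpha^{j+1}=\arg\min_\alpha h_j(\alpha),\qquad j=0,\dots,J-1. \tag{7}$$

The function $h_j$ has the same value and slope as $f$ at $\alpha^j$. With $m_j=d^TM(x+\alpha^jd)d$, its second derivative is

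$$\ddot h_j(\alpha)=m_j+\mu\ddot b_1(\alpha^j)+\mu\ddot b_2(\alpha^j)\Big(\frac{\alpha_+-\alpha^j}{\alpha_+-\alpha}\Big)^2,\qquad\alpha^j\le\alpha<\alpha_+. \tag{8}$$

For $\alpha\le\alpha^j$, one exchanges $b_1$ and $b_2$ and replaces $\alpha_+$ by $\alpha_-$. The last term is absent when the relevant endpoint is infinite. We write

$$p_j=-\dot f(\alpha^j),\qquad t_j=\alpha^{j+1}-\alpha^j,\qquad\gamma_j=\ddot h_j(\alpha^j)=m_j+\mu\ddot b(\alpha^j).$$

The next lemma is essentially contained in [1]. We include a proof to make clear that no Lipschitz constant is involved.

**Lemma 2** The recurrence (7) is well defined, $x+\alpha^jd\in\mathcal L$, $\gamma_j\ge\nu_0\|d\|^2$, and $\alpha^j>0$ for $j\ge1$. The numbers $t_j$ and $p_j$ have the same sign, and

$$|t_j|\le\frac{|p_j|}{\gamma_j},\qquad f(\alpha^j)-f(\alpha^{j+1})\ge\tfrac12t_jp_j,\qquad\alpha^1\ge\min\Big\{\frac{\alpha_+}2,\frac{\sigma}{4\gamma_0}\Big\}. \tag{9}$$

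*Proof* Assume $x+\alpha^jd\in\mathcal L$, so that $\gamma_j\ge\nu_0\|d\|^2$. Between $\alpha^j$ and $\alpha>\alpha^j$, a decreasing slack is multiplied by at least $(\alpha_+-\alpha)/(\alpha_+-\alpha^j)$. By (4), $\ddot\psi_i$ decreases and $u^2\ddot\psi_i(u)$ does not. Hence $\mu\ddot b\le\ddot h_j-m_j$ for $\alpha\ge\alpha^j$, and likewise for $\alpha\le\alpha^j$. Assumption 2 then gives $f(\alpha)\le h_j(\alpha)$ whenever $x+\alpha d\in\mathcal V$.

The function $\ddot h_j$ is nondecreasing as $\alpha$ moves away from $\alpha^j$, and $\dot h_j$ tends to $\pm\infty$ at $\alpha_\pm$. Thus $\alpha^{j+1}$ exists and is unique, $t_j$ has the sign of $p_j$, and $|t_j|\le|p_j|/\gamma_j$.

On the segment joining $\alpha^j$ to $\alpha^{j+1}$ we have $h_j\le f(\alpha^j)$. The points of this segment for which $x+\alpha d\in\mathcal L$ therefore form a set that is both open and closed in it, so they fill it. On the same segment, $|\dot h_j|$ is concave and goes from $|p_j|$ to $0$. Integration gives the second inequality of (9).

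The third inequality follows from $\ddot h_0\le4\gamma_0$ on $[0,\alpha_+/2]$. Finally, for $j\ge1$ we have $f\le f(\alpha^1)<f(0)$ on the segment, which therefore does not contain $0$. $\square$

### 3.2 Sufficient decrease condition

In [1], the first Wolfe condition comes from a bound on $\alpha^J/\alpha^1$ that involves the Lipschitz constant of $\nabla F$. We follow instead the mean slope of $f$ along the subiterations.

**Property 1** With $c_1=\frac12(2+2K_0)^{1-J}$,

$$f(0)-f(\alpha^J)\ge c_1\alpha^J\sigma,\qquad f(0)-f(\alpha^J)\ge\frac{\nu_0}{2J}\|\alpha^Jd\|^2. \tag{10}$$

*Proof* For $j\ge1$, let $\Delta_j=f(0)-f(\alpha^j)$ and $S_j=\Delta_j/\alpha^j$. By (9), $S_1\ge\sigma/2$. The first inequality follows if we show that $S_{j+1}\ge S_j/(2+2K_0)$.

If $t_j\le\alpha^j$, then $\alpha^{j+1}\le2\alpha^j$ and $\Delta_{j+1}\ge\Delta_j$, so $S_{j+1}\ge S_j/2$.

If $t_j>\alpha^j$, then $p_j>0$ and $\gamma_j\le p_j/\alpha^j$. We apply Assumption 2 and Lemma 1 with base point $x+\alpha^jd$ and evaluate them at $x$:

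$$\Delta_j\le\alpha^jp_j+K_0(\alpha^j)^2\gamma_j\le(1+K_0)\alpha^jp_j.$$

Thus $p_j\ge S_j/(1+K_0)$, and

$$\Delta_{j+1}\ge S_j\alpha^j+\tfrac12t_jp_j\ge\frac{S_j\,\alpha^{j+1}}{2+2K_0}.$$

For the second inequality, (9) gives $\Delta_J\ge\frac12\sum_j\gamma_jt_j^2\ge\nu_0\|d\|^2(\sum_jt_j)^2/(2J)$. $\square$

## 4 Behavior of the iterates near the boundary

### 4.1 The barrier along a Newton ray

At a degenerate face, the active slacks are linearly dependent and cannot be moved separately. They may also vanish at unrelated speeds. The next lemma shows that the active part of the barrier nevertheless decreases along a Newton direction, whatever the stepsize, as long as these slacks remain small. Grouping the slacks by order of magnitude is an idea familiar from layered interior point methods [11].

**Lemma 3** Let $I$ be a nonempty set of indices with $r_i>0$, and let $E$ be a subspace of $\mathbb R^I$. Consider sequences, whose index is omitted, of vectors $s,\delta\in E$, $e\in\mathbb R^I$ and scalars $t>0$. Assume that $s$ and $s'=s+t\delta$ have positive entries tending to zero, that $e$ is bounded, and that

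$$\big(\ddot\psi_i(s_i)\delta_i+\dot\psi_i(s_i)+e_i\big)_{i\in I}\ \perp\ E. \tag{11}$$

Then $\sum_{i\in I}\psi_i(s_i')<\sum_{i\in I}\psi_i(s_i)$ for all but finitely many terms of the sequence.

*Proof* It suffices to obtain the inequality along some subsequence of any given subsequence. We may therefore assume that all the ratios considered below converge in $[0,\infty]$.

Define $|v|_s^2=\sum_i\ddot\psi_i(s_i)v_i^2$ and

$$\delta_i^*=-\frac{\dot\psi_i(s_i)+e_i}{\ddot\psi_i(s_i)}=\varphi_is_i.$$

By (11), $\delta$ is the projection of $\delta^*$ onto $E$ for the norm $|\cdot|_s$. By (5), $\varphi_i\sim\ell_{r_i}(s_i)$, so eventually $\varphi_i\ge1/2$. Let

$$w_i=\ddot\psi_i(s_i)s_i^2,\qquad q_i=w_i\varphi_i^2,\qquad Q=\sum_iq_i=|\delta^*|_s^2.$$

Then $q_i\sim\beta_i\,n_{r_i}(s_i)$, where $n_r(u)=u^r\ell_r(u)^2$ is increasing near zero.

*Step 1: we prove that*

$$|\delta-\delta^*|_s^2=o(Q). \tag{12}$$

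For each exponent $r$ that occurs in $I$, let $I_r=\{i\in I\mid r_i=r\}$. Let $\delta^r$ coincide with $\delta^*$ on $I_r$ and vanish elsewhere. It is enough to show that the squared distance from $\delta^r$ to $E$ is $o(Q)$.

Put $\omega=\max_{i\in I_r}s_i$, so that $|\delta^r|_s^2\asymp n_r(\omega)$. If $n_r(\omega)=o(Q)$, there is nothing to prove. Assume then that $n_r(\omega)\asymp Q$.

Let $\zeta_i=\lim s_i/\omega$ and $Y=\{i\in I\mid\zeta_i<\infty\}$, which contains $I_r$. The vectors $(s_i/\omega)_{i\in Y}$ belong to the coordinate projection of $E$ on $\mathbb R^Y$, which is closed. Hence there is a fixed $v\in E$ with $v_i=\zeta_i$ for $i\in Y$. We compare $\delta^r$ with $\hat v=\omega\ell_r(\omega)v\in E$, one coordinate at a time.

- If $i\in I_r$ and $\zeta_i>0$, then $\hat v_i\sim\delta_i^*$. This coordinate contributes $o(q_i)$ to $|\delta^r-\hat v|_s^2$.
- If $i\in I_r$ and $\zeta_i=0$, then $\hat v_i=0$ and the contribution is $q_i$. It is $o(Q)$, because $n_r(\epsilon\omega)\le\epsilon^r(1+\log(1/\epsilon))^2n_r(\omega)$ for $\epsilon\le1$ and $\omega\le1/e$.
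- If $i\notin I_r$ and $v_i=0$, there is no contribution.
- If $i\notin I_r$ and $v_i\ne0$, then $s_i\ge c\omega$. The case $r_i<r$ is impossible, since it would give $q_i/Q\ge c\,\omega^{r_i}/n_r(\omega)\to\infty$. Hence $r_i>r$, and the contribution is $\ddot\psi_i(s_i)\hat v_i^2=O(\omega^{r_i-r}n_r(\omega))=o(Q)$.

This proves (12).

*Step 2: we bound the terms that increase.* Write $u_i=\delta_i/s_i$ and $\tau=\min\{t,1\}$. If $u_i\ge0$, then $\psi_i(s_i')\le\psi_i(s_i)$.

If $u_i<0$, then $t|u_i|<1$, so $t|u_i|\le\tau\max\{1,|u_i|\}$. The convexity of $\psi_i$, the equality $\psi_i(0)=0$ and (5) give

$$\psi_i(s_i')-\psi_i(s_i)\le t|u_i|\,|\psi_i(s_i)|\le K\tau w_i\varphi_i\max\{1,|u_i|\}\le2K\tau w_i(\varphi_i-u_i)^2.$$

Since $\sum_iw_i(\varphi_i-u_i)^2=|\delta^*-\delta|_s^2$, the total increase is $o(\tau Q)$.

*Step 3: one term decreases by more.* Choose $l$ with $q_l\ge Q/m$. By (12), eventually $u_l\ge\varphi_l/2$, so $s_l'\ge s_l(1+\tau\varphi_l/2)$. As $\psi_l$ is convex and decreasing near zero,

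$$\psi_l(s_l)-\psi_l(s_l')\ge\tfrac12\tau\varphi_ls_l\,\big|\dot\psi_l\big(s_l(1+\varphi_l/2)\big)\big|.$$

The last factor is comparable to $|\dot\psi_l(s_l)|$. Indeed, $\varphi_l$ is bounded for a power barrier, and $\log(1+\varphi_l/2)=o(\log(1/s_l))$ for the entropy. By (5), the decrease is at least $c\tau q_l\ge c\tau Q/m$. This exceeds the increase found in Step 2. $\square$

### 4.2 Absence of jamming

The following result is not specific to the MM stepsize.

**Property 2** Let (3) use barrier related directions and stepsizes $\alpha_k>0$ such that

$$F(x_k)-F(x_{k+1})\ge c_1\alpha_k\sigma_k,\qquad\|x_{k+1}-x_k\|\to0,$$

for some $c_1>0$. Then $\inf_{k,i}C_i(x_k)>0$.

*Proof* Suppose the contrary. Since $\mathcal L$ is bounded, some cluster point lies on $\partial\mathcal C$. Among the sets of constraints active at cluster points, choose one, $I$, that is maximal for inclusion. It is nonempty, and $r_i>0$ for $i\in I$. Define

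$$B_I(x)=\sum_{i\in I}\psi_i(C_i(x)),\qquad\Phi(x)=-\sum_{i\in I}\psi_i\big(\min\{C_i(x),1/e\}\big).$$

We have $\Phi(x_k)>0$ and $\liminf\Phi(x_k)=0$. Hence there are infinitely many $k$ for which $\Phi(x_{k+1})$ is smaller than all the preceding values, and $\Phi(x_{k+1})\to0$ along them. Extract a subsequence along which $x_{k+1}\to z$; then also $x_k\to z$. All constraints of $I$ are active at $z$, and by maximality no other is. For large $k$ in this subsequence, $\Phi=-B_I$ at both points, so

$$B_I(x_{k+1})>B_I(x_k). \tag{13}$$

The function $G=F-\mu B_I$ is $C^1$ near $z$, hence Lipschitz there with some constant $\Gamma$. By (13) and the sufficient decrease condition,

$$0<\mu\big(B_I(x_{k+1})-B_I(x_k)\big)\le\alpha_k\big(\Gamma\|d_k\|-c_1\sigma_k\big).$$

Together with $\sigma_k\ge\nu\|d_k\|^2$, this shows that $d_k$ and $\sigma_k$ are bounded along the subsequence. Since $\nabla G$ and $\nabla^2(B-B_I)$ are bounded near $z$, the second inequality of (6) yields

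$$\mu\nabla B_I(x_k)+\vartheta_k\nabla^2B_I(x_k)d_k=O(1). \tag{14}$$

On the other hand, $\nabla B_I(x_k)^T(x_0-z)=\sum_{i\in I}\dot\psi_i(C_i(x_k))\,C_i(x_0)\to-\infty$. So (14) forces $\vartheta_k>0$ for large $k$.

Now take $E=\operatorname{Im}A_I$ and

$$s=A_I(x_k-z),\qquad\delta=\frac{\vartheta_k}\mu A_Id_k,\qquad t=\frac{\mu\alpha_k}{\vartheta_k}.$$

Then $s$ and $s+t\delta$ are the slacks indexed by $I$ at $x_k$ and $x_{k+1}$. Relation (14) says that $A_I^T(\ddot\psi_i(s_i)\delta_i+\dot\psi_i(s_i))_{i\in I}$ is bounded. Using the pseudoinverse of $A_I^T$, we can write this vector as $-A_I^Te$ with $e$ bounded. Thus (11) holds, and Lemma 3 contradicts (13). $\square$

## 5 Convergence results

### 5.1 Zoutendijk condition and global convergence

**Theorem 1** Let Assumptions 1 and 2 hold. Let $\{x_k\}$ be generated by (3) with barrier related directions and the MM stepsize (7), for any fixed $J\ge1$. Then

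$$\inf_{k,i}C_i(x_k)>0,\qquad\sum_k\frac{(g_k^Td_k)^2}{\|d_k\|^2}<\infty,\qquad\sum_k\|g_k\|^2<\infty.$$

In particular, $g_k\to0$ and every cluster point is a stationary point of $F$ in $\mathcal C$. If $F$ is convex, every cluster point is a global minimizer.

*Proof* Since $F$ is bounded below on $\mathcal L$, Property 1 provides both hypotheses of Property 2. The iterates therefore lie in a compact set $\mathcal L_\epsilon=\{x\in\mathcal L\mid\min_iC_i(x)\ge\epsilon\}$ with $\epsilon>0$.

On $\mathcal L_\epsilon$, both $\nabla F$ and $\nabla^2B$ are bounded. Hence $\alpha_+\ge c/\|d_k\|$, $\gamma_0\le K\|d_k\|^2$ and $\sigma_k\le K\|d_k\|$, and (9) gives $\alpha^1\ge c\sigma_k/\|d_k\|^2$. By (6) we also have $\|g_k\|\le\sqrt{\Lambda\sigma_k}+K\|d_k\|\le K\sqrt{\sigma_k}$. Consequently

$$F(x_k)-F(x_{k+1})\ge\tfrac12\alpha^1\sigma_k\ge c\,\frac{\sigma_k^2}{\|d_k\|^2}\ge c\nu\sigma_k\ge c'\|g_k\|^2. \tag{15}$$

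The constants in (15) depend on the trajectory only through $\epsilon$. Summing over $k$ completes the proof. $\square$

### 5.2 Gradient, Newton and truncated Newton algorithms

**Property 3** The directions are barrier related in each of the following cases.

1. There are $\tau_1,\tau_2>0$ such that $g_k^Td_k\le-\tau_1\|g_k\|^2$ and $\|d_k\|\le\tau_2\|g_k\|$.
2. We have $d_k=-(N_k+\vartheta_k\nabla^2B(x_k))^{-1}g_k$, where the $N_k$ are symmetric and bounded, $\vartheta_k\in[0,\Theta]$, and $N_k+\vartheta_k\nabla^2B(x_k)\succeq\nu I$.

*Proof* In the first case, take $\vartheta_k=0$, $\nu=\tau_1/\tau_2^2$ and $\Lambda=1/\tau_1$. In the second, $\sigma_k\ge\nu\|d_k\|^2$ and $g_k+\vartheta_k\nabla^2B(x_k)d_k=-N_kd_k$. $\square$

The first case covers the directions of [1, Properties 8, 9 and Corollary 3]. The second includes Newton's method, and its variants in which only $\nabla^2P$ is approximated.

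We now turn to directions computed by preconditioned conjugate gradient (PCG) iterations on a system whose matrix is unbounded.

**Property 4** Let $H_k=N_k+\mu\nabla^2B(x_k)$ and $W_k=N_k'+\mu\nabla^2B(x_k)$, where $N_k$ and $N_k'$ are symmetric and bounded, and $\nu I\preceq W_k\preceq H_k$. Let $d_k$ result from any positive number of PCG iterations on $H_kd=-g_k$, started at zero and preconditioned by $W_k^{-1}$. Then the directions are of Newton type.

*Proof* We omit $k$. Put $S=W^{-1}H$, $z=W^{-1}g$ and $\|v\|_W^2=v^TWv$. The matrix $S$ is self-adjoint for this inner product. Its spectrum lies in $[1,\chi]$, where $\chi=1+\sup_k\|N_k-N_k'\|/\nu$.

We use two standard facts [12]. First, $d$ minimizes $g^Tv+\frac12v^THv$ over a Krylov space containing $z$. Second,

$$d=-\pi(S)z,\qquad1-\lambda\pi(\lambda)=\prod_{l=1}^L(1-\lambda/\theta_l),$$

where $1\le L\le n$ and the Ritz values $\theta_l$ lie in $[1,\chi]$.

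By the first fact, $\sigma=d^THd\ge\nu\|d\|^2$ and the minimum equals $-\sigma/2$. Comparison with the minimum on the line spanned by $z$ gives $\sigma\ge\|z\|_W^2/\chi$.

By the second fact, $\pi(1)\in[1/\chi,1]$. Write $\pi(\lambda)=\pi(1)+(\lambda-1)\tilde\pi(\lambda)$. On $[1,\chi]$, the polynomial $\tilde\pi$ is bounded in terms of $n$ and $\chi$. Since $W(S-I)=N-N'$,

$$g+\frac\mu{\pi(1)}\nabla^2B(x)d=-\frac{N'd+(N-N')\tilde\pi(S)z}{\pi(1)}.$$

The right-hand side has norm at most $K(\|d\|+\|z\|_W)\le K\sqrt\sigma$. Hence (6) holds with $\vartheta=\mu/\pi(1)\in[\mu,\mu\chi]$. $\square$

### 5.3 Number of iterations

The proof of Theorem 1 gives no value for the distance to the boundary. It can be made quantitative in the following setting.

**Assumption 3** The function $P$ is convex on $\mathcal C$, $\operatorname{Ker}A=\{0\}$, and all barriers have the same exponent $r\in(0,1]$.

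Then $F$ is strongly convex on $\mathcal L$. It has a unique minimizer $x^*\in\mathcal C$, with value $F^*$. In this subsection, constants may depend on the problem, on $\bar F$, on $J$, and on the constants in Assumption 2 and Definition 1. They do not depend on $x_0\in\mathcal L$.

We shall use the following theorem of Stewart and Todd [13, 14]: if $A$ has full column rank, then

$$\sup\big\{\|(A^TDA)^{-1}A^TD\|\ :\ D\text{ diagonal and positive definite}\big\}<\infty. \tag{16}$$

**Lemma 4** Let Assumptions 1–3 hold, and let $d$ satisfy (6) at $x\in\mathcal L$ with $\vartheta\ge\vartheta_0>0$. Put $s_i=C_i(x)$ and $u_i=a_i^Td/s_i$. Then

$$\gamma_0\le K\sigma,\qquad\sigma\le2\Theta\ddot b(0)+\Lambda\|d\|^2, \tag{17}$$

and, for every $i$,

$$\frac\vartheta\mu u_i=\ell_r(s_i)+O(s_i^{1-r}). \tag{18}$$

*Proof* Let $R=g+\vartheta\nabla^2B(x)d$. We have $d^TR=\vartheta\ddot b(0)-\sigma$ and $|d^TR|\le\|d\|\sqrt{\Lambda\sigma}$. The last quantity is at most $K\sigma$, and also at most $(\sigma+\Lambda\|d\|^2)/2$. This gives $\ddot b(0)\le K\sigma$ and (17).

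The functions $\dot\psi_i^2/\ddot\psi_i$ are bounded on bounded intervals. By the Cauchy–Schwarz inequality, $\sigma\le K\|d\|+K\ddot b(0)^{1/2}\le K\sqrt\sigma$. Thus $\sigma$ and $R$ are bounded.

We next construct $\hat d$ such that

$$\ddot\psi_i(s_i)a_i^T\hat d+\dot\psi_i(s_i)=O(1)\quad\text{for all }i. \tag{19}$$

There are finitely many index sets. Hence there is $\epsilon_1>0$, depending only on the constraints, with this property: whenever $s_i\le\epsilon_1$ for all $i\in I$, the system $C_i(y)=0$, $i\in I$, has a solution. In that case $(s_i)_{i\in I}\in\operatorname{Im}A_I$.

For $0<t\le\epsilon_1$, let $v(t)$ be the least norm solution of the equations $a_i^Tv=s_i$, taken over all $i$ with $s_i\le t$. Then $\|v(t)\|\le Kt$. If $r<1$, the vector $\hat d=v(\epsilon_1)/(1-r)$ satisfies (19). If $r=1$, take

$$\hat d=\int_0^{\epsilon_1}v(t)\,\frac{dt}t.$$

The range $t<s_i$ contributes $O(s_i)$ to $a_i^T\hat d$, and the remaining range contributes $s_i\max\{0,\log(\epsilon_1/s_i)\}$. So $a_i^T\hat d=s_i(\log(1/s_i)+O(1))$, which is (19).

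Finally, let $D=\operatorname{diag}(\ddot\psi_i(s_i))$ and $y=DA\big((\vartheta/\mu)d-\hat d\big)$. By (19), $A^Ty=(R-\nabla P(x))/\mu+O(1)$, which is bounded. Since $y=DA(A^TDA)^{-1}A^Ty$, (16) shows that $y$ is bounded. Adding (19), we find that $(\vartheta/\mu)\ddot\psi_i(s_i)a_i^Td+\dot\psi_i(s_i)$ is bounded. Division by $s_i\ddot\psi_i(s_i)$ gives (18). $\square$

**Theorem 2** Let Assumptions 1–3 hold, and use Newton type directions with the MM stepsize (7). For $x_0\in\mathcal L$, set

$$Z=\max\{2,-\log\min_iC_i(x_0)\},\qquad T(Z)=\begin{cases}Z/\log Z&\text{if }r=1,\\ Z&\text{if }r<1.\end{cases}$$

Let $k(\varepsilon)$ be the first index with $F(x_k)-F^*\le\varepsilon$. There are positive constants $c,K,\varepsilon_0,Z_0$, independent of $x_0$, such that

$$k(\varepsilon)\le K\big(T(Z)+\log(1/\varepsilon)\big)\qquad\text{for }0<\varepsilon\le1/2,$$

$$k(\varepsilon)\ge c\,T(Z)\qquad\text{for }0<\varepsilon\le\varepsilon_0,\ Z\ge Z_0.$$

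*Proof* By (18), there is $\epsilon_2\in(0,1/e)$ such that, at every iteration,

$$c\,\ell_r(s_i)\le u_i\le K\ell_r(s_i)\ \text{ if }s_i\le\epsilon_2,\qquad|u_i|\le K\ \text{ otherwise}. \tag{20}$$

In particular $\alpha_+\ge c$, so (9) and (17) give $\alpha^1\ge c$. By the convexity of $f$,

$$\alpha^J\sigma\ge f(0)-f(\alpha^J)\ge\tfrac12\alpha^1\sigma, \tag{21}$$

and therefore $\alpha^J\ge c$. Convexity also gives $p_j\le\sigma$.

*No slack loses more than a fixed factor in one iteration.* Every slack is multiplied by at least $1-\alpha^J/\alpha_+$, so we may assume $\alpha^J>\alpha_+/2$. Let $l$ be a constraint that vanishes at $\alpha_+$. Since $u_l<0$, (20) gives $s_l>\epsilon_2$. By (10), $c_1\alpha^J\sigma\le\bar F-F^*$. Hence

$$|a_l^Td|=\frac{s_l}{\alpha_+}\ge\frac{\epsilon_2}{2\alpha^J}\ge c\sigma.$$

By (4), the term of index $l$ alone yields

$$\ddot b_2(\alpha^j)(\alpha_+-\alpha^j)\ge\beta_l\,C_l(x+\alpha^jd)^{r-1}|a_l^Td|\ge c\sigma.$$

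If $t_j>0$, integrating (8) from $\alpha^j$ to $\alpha^{j+1}$ gives

$$\sigma\ge p_j\ge\mu\ddot b_2(\alpha^j)(\alpha_+-\alpha^j)\Big(\frac{\alpha_+-\alpha^j}{\alpha_+-\alpha^{j+1}}-1\Big).$$

Thus $\alpha_+-\alpha^{j+1}\ge c(\alpha_+-\alpha^j)$ with $c\le1$, and this is obvious if $t_j\le0$. After $J$ subiterations, $1-\alpha^J/\alpha_+\ge\eta$ for a constant $\eta\in(0,1/2]$.

*Upper bound.* Put $\epsilon_*=\eta\epsilon_2$. A slack larger than $\epsilon_2$ is at least $\epsilon_*$ after one iteration. A slack $s_i\le\epsilon_2$ is multiplied by at least $1+c\,\ell_r(s_i)$. So a slack that has reached $\epsilon_*$ never falls below it again.

If $r<1$, all slacks reach $\epsilon_*$ in $O(Z)$ iterations. If $r=1$, the quantity $\log(1/s_i)$ decreases by at least $\log(1+c\sqrt Z)$ per iteration while it exceeds $\sqrt Z$, and by at least $\log(1+c)$ afterwards, until $s_i>\epsilon_2$. This takes $O(Z/\log Z)$ iterations.

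From then on, $x_k\in\mathcal L_{\epsilon_*}$. Inequality (15) and strong convexity give $F(x_k)-F(x_{k+1})\ge c(F(x_k)-F^*)$, and the upper bound follows.

*Lower bound.* Let $\ell=\ell_r(e^{-Z})\ge1$. All slacks stay above $\min\{e^{-Z},\epsilon_*\}$, so $u_i\le K\ell$ at every iteration. By (4), $\ddot b(\alpha^j)\ge\ddot b(0)(1+K\ell\alpha^j)^{-2}$. Using (17) and $\gamma_j\ge\nu_0\|d\|^2$, we obtain $\sigma\le K(1+\ell\alpha^j)^2\gamma_j$. Since $t_j\le\sigma/\gamma_j$,

$$1+\ell\alpha^{j+1}\le K\ell\,(1+\ell\alpha^j)^2.$$

By induction on $j$, one iteration multiplies a slack by at most $(K\ell)^{2^J}$.

By strong convexity, there is $\varepsilon_0$ such that $F(x)-F^*\le\varepsilon_0$ implies $C_i(x)\ge C_i(x^*)/2$ for all $i$. Raising the smallest initial slack to this level takes at least $(Z-K)/(2^J\log(K\ell))$ iterations. This is at least $c\,T(Z)$ for large $Z$. $\square$

## 6 Examples

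### 6.1 Maximum entropy reconstruction

The nuclear magnetic resonance problem of [1, §7.2] has the form

$$F(x)=\tfrac12\|y-Ux\|^2+\mu\sum_ix_i\log x_i,\qquad x>0.$$

Assumptions 1–3 hold for every $\bar F\ge F(x_0)$, with $A=I$ and $M(x)=U^TU$. The Newton system is solved by PCG with $W_k=N'+\mu\operatorname{diag}(x_k)^{-1}$, where $N'$ comes from a truncated singular value decomposition of $U$.

Then $0\preceq N'\preceq U^TU$, and $W_k\succeq\nu I$ because $\mathcal L$ is bounded. Property 4 and Theorems 1 and 2 apply. The algorithm thus converges linearly from every positive starting point, for every truncation rank, every $J$ and any positive numbers of PCG iterations. This answers the question left open in [1].

### 6.2 Jamming with a general descent direction

Let $F(t,s)=t^2/2+s\log s$ on $\{s>0\}$, with $M=I$. Assumptions 1 and 2 hold. Fix $\eta>0$ and use the direction $d=(-1,-\eta\sqrt s)$. As $s\to0$, uniformly for $t\in[1,2]$,

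$$\sigma=t+o(1),\qquad\gamma_0=O(1),\qquad\alpha_+=\sqrt s/\eta.$$

For small $s$, (9) gives $\alpha^1\ge\alpha_+/2$. Inequality (21), which only uses convexity, then gives $\alpha^J\ge\alpha_+/4$. Hence

$$s_{k+1}\le\tfrac34s_k,\qquad0<t_k-t_{k+1}<\sqrt{s_k}/\eta.$$

Starting from $(2,s_0)$ with $s_0$ small, the iterates converge to a boundary point $(\bar t,0)$ with $\bar t\ge1$. Since $\sigma_k/\|d_k\|\to\bar t$, the Zoutendijk condition fails, for every $J$.

The first inequality of (6) holds here, so the second cannot be dropped. Nor can it be replaced by an angle condition in the metric $\nabla^2F=\operatorname{diag}(1,1/s)$. In this metric, the cosine between $d_k$ and the Newton direction tends to $(1+\eta^2)^{-1/2}$, which can be made arbitrarily close to one.

### 6.3 Jamming of Newton's method under a curved constraint

Failures of line search Newton methods are known in other settings [15, 16]. The following example shows that Property 2 depends on the linearity of the constraints.

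**Property 5** On the disc where $C(x)=1/4-\|x\|^2>0$, $x\in\mathbb R^2$, let $F(x)=x_1+\psi(C(x))$. Here $\psi(u)=u\log u$, or $\psi(u)=-u^r$ with $1/2<r<1$. The function $F$ is strongly convex and has an interior minimizer.

Fix $c_2\in(0,1)$, and consider Newton's method with feasible stepsizes satisfying the curvature condition $\dot f(\alpha_k)\ge c_2\dot f(0)$. From every interior starting point close enough to $(0,1/2)$, the iterates converge to a boundary point. This applies to Wolfe stepsizes and to exact line search.

*Proof* Put $s=C(x)$ and $\lambda=-\dot\psi(s)$, which is bounded below by a positive constant. Then

$$\nabla F=e_1+2\lambda x,\qquad\nabla^2F=4\ddot\psi(s)xx^T+2\lambda I.$$

So $F$ is strongly convex. Its inward slope tends to $-\infty$ at the boundary, so its minimizer is interior.

Near $(0,1/2)$, let $v=x/\|x\|$, and let $w$ be the unit vector orthogonal to $v$ with $w_1\ge1/2$. The Newton direction is a positive multiple of $-(w+\eta v)$, where

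$$\eta=\frac{2\lambda(v_1+2\lambda\|x\|)}{w_1\big(4\|x\|^2\ddot\psi(s)+2\lambda\big)}=O\Big(\frac{\lambda^2}{\ddot\psi(s)}\Big)=o(\sqrt s).$$

Along $x(t)=x-t(w+\eta v)$, $t\ge0$, we have

$$C(x(t))=s+2t\eta\|x\|-t^2(1+\eta^2).$$

For small $s$, every feasible step therefore has length at most $3\sqrt s$, and $\frac d{dt}C(x(t))=O(\sqrt s)$ on the feasible range. At all $t$ with $C(x(t))\ge s/2$, including $t=0$,

$$\frac d{dt}F(x(t))=-w_1+O(\eta)+O\big(\sqrt s\,|\dot\psi(s/2)|\big)=-w_1+o(1).$$

The curvature condition fails at all these values of $t$ when $s$ is small. Hence $C(x_{k+1})<C(x_k)/2$, and the total length of the trajectory is $O(\sqrt{C(x_0)})$. By induction, the iterates remain in the neighborhood where these estimates hold, and they converge to the boundary. $\square$

In this example, (6) holds with $\vartheta_k=1$, and Wolfe stepsizes satisfy both stepsize hypotheses of Property 2.

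## 7 Conclusion

The MM line search of [1] does not need the level set to be separated from the boundary. Under Assumptions 1 and 2, barrier related directions keep the iterates in a compact part of any polyhedral domain, and the gradient tends to zero. This covers the truncated Newton method used for maximum entropy reconstruction. Under Assumption 3, the cost for Newton type methods of starting close to the boundary is known up to constant factors.

Two questions remain. The first is to bound the number of iterations when barriers of different exponents meet at a degenerate face. The second is to identify the curved domains and the barriers for which Newton's method cannot jam; by §6.3, the entropy on a disc is not among them.
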